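\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\score}{\mathit{score}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\title{Collapsing Control Types Differ in Search Complexity\\ for strongYoung Elections, Unless P = NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Two electoral control types collapse if they succeed on exactly the same inputs. Carleton et al.~\cite{sct} asked whether collapsing types also have the same \emph{search} complexity. They later showed that this holds for every collapse then known, given an oracle for the winner problem~\cite{svs}. We show that, without that oracle, it fails for established election systems under standard complexity assumptions.

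For a broad class of Condorcet-consistent systems, five standard destructive candidate-partition types are one and the same set in P, and four of them have polynomial-time search. The search complexity of the fifth (partition of candidates, ties promote, unique-winner model) depends on the system. It is polynomial for Dodgson, maximin, and Kemeny elections. For the voter replacement rule it is $L^{O(\log L)}$ on inputs of length $L$, and the exponent cannot be $o(\log L)$ under the Exponential Time Hypothesis. For strongYoung, the strict-majority form of Young's rule, it is NP-hard, even if the attacked candidate is known to be the unique winner of the given election. An attacker can efficiently succeed there with probability $1/2$, but not with an inverse-polynomial advantage over $1/2$ unless $\np=\mathrm{RP}$. We know of no earlier separation of search from decision, or of search from search, for standard control of a natural election system. Both of our hard systems have NP-hard winner problems, and both lower bounds need an even number of voters.
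\end{abstract}

\section{Introduction}

The complexity of attacking an election is nearly always reported as the complexity of a set, namely the set of inputs on which some attack succeeds. When that set is in P, the election system is regarded as having no computational protection. This practice assumes that an attacker who can tell that an attack exists can also find one.

In control attacks, introduced by Bartholdi, Tovey, and Trick~\cite{btt}, an election's chair changes its structure, for example by sending some of the candidates into a preliminary round. Hemaspaandra, Hemaspaandra, and Menton~\cite{hhm} showed that the above assumption can fail. If $\p\neq\np\cap\mathrm{coNP}$, there are election systems with easy winner problems in which control is easy to decide and hard to carry out. Their systems were built for the purpose, and work by reading Boolean formulas out of the election.

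The same paper discovered that some of the 44 standard control types collapse, that is, are equal as sets. Carleton et al.~\cite{sct} found further collapses and asked whether collapsing types also agree in search complexity. In a second paper~\cite{svs}, which is our starting point, they went through all of those collapses. They showed for each that a solution to either type can be efficiently turned into a solution to the other, given access to the winner problem.

One might conclude from this history that only contrived systems pull search and decision apart. We show that well-studied systems do so too.

A classic way to extend Condorcet's principle is to elect the candidates who can be made Condorcet winners with the fewest edits to the votes. Four kinds of edit give four known systems~\cite{efs}. Swapping adjacent candidates gives Dodgson's rule, inserting votes gives maximin, replacing votes gives the voter replacement rule, and deleting votes gives Young's rule in its strict-majority form, strongYoung. For all four, the control type DC-PC-TP-UW collapses with the four destructive ties-eliminate candidate-partition types. Each of these twenty problems simply asks whether the focus candidate fails to be a Condorcet winner. The ties-eliminate attacks can always be found in polynomial time. Finding a DC-PC-TP-UW attack, however,
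\begin{enumerate}
\item takes polynomial time for Dodgson and maximin (Theorem~\ref{t:easy}),
\item is SAT-equivalent for strongYoung (Theorem~\ref{t:young}), and
\item takes quasi-polynomial time for voter replacement, with a matching lower bound under the Exponential Time Hypothesis (Theorem~\ref{t:repl}).
\end{enumerate}
In particular, strongYoung has collapsing pairs that are polynomially search-equivalent if and only if $\p=\np$.

How can a natural system guarantee an attack and still hide it? In the only difficult case, the chair can write down two partitions, one of which must succeed. One works if the focus candidate uniquely wins a certain subelection, and the other works if it does not. The existence proof never needs to know which is the case. That alone does not make search hard, since there are exponentially many other partitions. Indeed, under Dodgson's and Kemeny's rules, whose winner problems are NP-hard, a third partition always works and is easy to find. Our main task is to build elections in which \emph{every} successful partition reveals the answer to a hard question.

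What do these results change? They show that, for a system from the literature, a correct ``in P'' classification can describe an attack that is NP-hard to mount. They also show that a collapse does not justify treating two control types as one problem.

The results have two limits, and for the systems covered by Theorem~\ref{t:collapse} neither can be removed. The gap closes if the chair has an oracle for the winner problem, and it closes if the number of voters is odd. So we do not settle whether a natural system with a polynomial-time winner problem has such a gap. On the other hand, the strongYoung gap does not come from uncertainty about who wins the given election. In our hard instances the focus candidate is always its unique winner.

\section{Preliminaries}

We fix terminology for elections, for control, and for search problems, in that order.

\subsection{Elections and Election Systems}

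An election $(C,V)$ has a finite candidate set $C$ and a list $V$ of votes, each a linear order on $C$. For $S\subseteq C$, the election $(S,V)$ uses the votes restricted to $S$. An election system $\cale$ assigns to each election a set of winners. When $\cale$ and $V$ are clear, $W(S)$ denotes the winner set of $(S,V)$.

The \emph{margin} $m(c,d)$ is the number of votes with $c>d$ minus the number with $d>c$. Candidate $c$ \emph{beats} $d$ if $m(c,d)>0$ and \emph{ties} $d$ if $m(c,d)=0$. Margins have the parity of $\|V\|$ and are unaffected by restriction. A \emph{Condorcet winner} of $(S,V)$ is a member of $S$ that beats all other members of $S$.

In each of the following systems, $\score_S(c)$ is the least number of edits that make $c$ the Condorcet winner of $(S,V)$, or $\infty$ if that is impossible. The candidates of least score win.
\begin{itemize}
\item In \emph{Dodgson} elections, an edit swaps two adjacent candidates in one vote.
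\item In \emph{Maximin} elections, an edit inserts one vote. (This agrees with the usual definition~\cite{efs}.)
\item In \emph{Replacement} elections~\cite{efs}, an edit replaces one vote with an arbitrary vote.
\item In \emph{strongYoung} elections~\cite{young,rsv}, an edit deletes one vote.
\end{itemize}
The last system is called simply Young's rule in~\cite{rsv,efs}. Other papers, such as~\cite{fh}, reserve that name for the variant in which $c$ need only become unbeaten. We call that variant \emph{weakYoung}. In \emph{Kemeny} elections, a candidate wins if it heads some linear order that has the greatest number of pairwise agreements with the votes.

A deletion changes a margin by one and a replacement changes it by at most two. So we have the following fact, which we use often.
\begin{equation}\label{e:beaten}
\parbox{0.85\textwidth}{If some member of $S$ beats $c$ by margin at least $2j$, then $\score_S(c)\geq 2j+1$ under strongYoung and $\score_S(c)\geq j+1$ under Replacement.}
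\end{equation}

A system is \emph{Condorcet-consistent} if a Condorcet winner is always its unique winner. We call a system \emph{tie-preserving} if it has no unique winner whenever there are at least two candidates and every two of them tie.

\subsection{Control Types and Collapses}

We need only destructive control (DC) by partitioning candidates~\cite{btt,hhr}. The input is $(C,V,p)$ with $p\in C$, and the chair chooses a partition $(A,B)$ of $C$. Either part may be empty.

In \emph{partition of candidates} (PC), the survivors of $(A,V)$ meet all of $B$ in a final round. In \emph{run-off partition of candidates} (RPC), they meet the survivors of $(B,V)$. All rounds use $\cale$ and $V$. Under \emph{ties-promote} (TP) all winners of a subelection survive, and under \emph{ties-eliminate} (TE) only a unique winner does. In the nonunique-winner model (NUW), the partition is a \emph{solution} if $p$ is not a winner of the final round. In the unique-winner model (UW), it is a solution if $p$ is not the unique winner of the final round.

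A control type, such as $\cale$-DC-PC-TP-UW, is identified with the set of inputs that have a solution. Two types \emph{collapse} if these sets are equal. By \emph{the TE types} we mean DC-PC-TE-UW, DC-PC-TE-NUW, DC-RPC-TE-UW, and DC-RPC-TE-NUW. These four collapse for every election system~\cite{hhm}.

\subsection{Search Problems and Their Complexity}

We use the notions of~\cite{svs}. A \emph{solver} for a type $\calt$ (there called a refinement) is a function that maps each input in $\calt$ to one of its solutions, and each other input to $\perp$. The search problem for $\calt$ is \emph{polynomial-time computable} if some solver is. It is \emph{NP-hard} if $\np\subseteq\p^f$ for every solver $f$. It is \emph{SAT-equivalent} if it is NP-hard and some solver is in $\mathrm{FP}^{\np}$.

For collapsing types, $\calt_1$ is \emph{polynomially search-reducible} to $\calt_2$ if a polynomial-time algorithm, given an input and any $\calt_2$-solution for it, outputs a $\calt_1$-solution for the same input. The types are \emph{polynomially search-equivalent} if each is so reducible to the other. They are polynomially search-equivalent \emph{with respect to $\cale$} if this holds when the algorithms have an oracle for $\cale$'s winner problem.

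The Exponential Time Hypothesis (ETH)~\cite{ip} implies that satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

\section{Related Work}

The closest papers are the three discussed above~\cite{hhm,sct,svs}. The pairs that we separate are not among those treated in~\cite{svs}. For destructive candidate partition in the NUW model, search reduces to decision in every election system~\cite{hhm}, so our use of the UW model is essential. The separations in~\cite{hhm} rest on an idea of Borodin and Demers~\cite{bd}: a witness can be sure to exist because one of two complementary statements must hold. Our two partitions are a naturally occurring case of that pattern.

Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr} distinguished systems that are \emph{vulnerable} to a control type from those that are \emph{certifiably vulnerable}, meaning that the action can also be produced in polynomial time. Unless $\p=\np$, strongYoung separates those two notions.

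Polynomial-time algorithms for destructive candidate partition are known for Condorcet-consistent systems such as Copeland~\cite{fhhr} and Schulze~\cite{ms}. Chavrimootoo et al.~\cite{axiom} study collapses for seven systems, including Copeland, Llull, Schulze, and ranked pairs. We claim no novelty for our Theorem~\ref{t:collapse} as regards those systems. Our contribution lies in the lower bounds.

The winner problems for Dodgson~\cite{hhr97} and strongYoung~\cite{rsv} are complete for parallel access to NP, and the one for Replacement is NP-hard~\cite{efs}. From those proofs we take the general plan of encoding an optimization problem in a score, and from~\cite{efs} the plan of comparing that score with a rival's known score. Fitzsimmons et al.~\cite{fhhn} show that many control decision problems for systems with hard winner problems are $\Sigma_2^p$-complete. Our constructions also use McGarvey's method for setting margins~\cite{mcg} and the tournaments of Graham and Spencer~\cite{gs}. Our quasi-polynomial bounds resemble those of Megiddo and Vishkin~\cite{mv} for dominating sets in tournaments.

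\section{Results}

We first prove the collapse and dispose of the systems for which search is easy. We then give a general criterion under which all solutions reveal a hard fact, and apply it to strongYoung and to Replacement.

\subsection{A Collapse, and the Easy Search Cases}

\begin{theorem}\label{t:collapse}
Let $\cale$ be Condorcet-consistent and tie-preserving.
\begin{enumerate}
\item $\cale$-DC-PC-TP-UW and the four TE types for $\cale$ are all equal to the set
\[\{(C,V,p)\mid p\in C \text{ and $p$ is not a Condorcet winner of }(C,V)\},\]
which is in $\p$.
\item The search problem for each TE type is polynomial-time computable.
\item Given a member of that set, one can in polynomial time list at most two partitions, at least one of which is a DC-PC-TP-UW solution. If $\|V\|$ is odd, one partition is listed.
\item The five types are pairwise polynomially search-equivalent with respect to $\cale$.
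\end{enumerate}
\end{theorem}

\begin{proof}
A Condorcet winner $p$ uniquely wins every round in which it takes part, so then no type has a solution. Suppose $p$ is not a Condorcet winner. Let $Q\neq\emptyset$ be the set of other candidates that $p$ does not beat.

For any $q\in Q$, candidate $p$ is not the unique winner of $(\{p,q\},V)$. So $(\{p,q\},C-\{p,q\})$ is a solution for each TE type. For DC-PC-TP-UW there are three cases.

\emph{Case (a): Some $q$ beats $p$.} Then $(\{p,q\},C-\{p,q\})$ eliminates $p$. This case always holds if $\|V\|$ is odd.

\emph{Case (b): Every two members of $Q\cup\{p\}$ tie.} Since $p$ is the Condorcet winner of $(C-Q,V)$, the partition $(C-Q,Q)$ has final round $Q\cup\{p\}$. That round has no unique winner.

\emph{Case (c): $p$ ties all of $Q$, and some $x\in Q$ beats some $q\in Q$.} List the partitions
\[(\{x,q\},\,C-\{x,q\})\qquad\text{and}\qquad(C-\{q\},\,\{q\}).\]
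The first has final round $C-\{q\}$, so it is a solution if $W(C-\{q\})\neq\{p\}$. If $W(C-\{q\})=\{p\}$, then the second has final round $\{p,q\}$ and is a solution.

This proves parts 1--3. With the winner oracle one can compute $W(C-\{q\})$. So all five types have solvers that run in polynomial time with that oracle, which gives part 4.
\end{proof}

\begin{proposition}\label{p:tie}
Dodgson, Maximin, Replacement, strongYoung, weakYoung, and Kemeny are Condorcet-consistent and tie-preserving.
\end{proposition}

\begin{proof}
Condorcet-consistency is well known for Kemeny and immediate for the others. Suppose there are $s\geq2$ candidates and every two tie. All candidates win under Maximin, weakYoung, and Kemeny. If $V$ is empty, the same holds for the other three systems.

Let $V$ be nonempty. Each candidate needs at least one deletion, at least one replacement, or at least $s-1$ swaps. A candidate ranked last in some vote meets these bounds, by deleting that vote or by moving to its top, and so wins. There are at least two such candidates, since a candidate ranked last in every vote would be beaten.
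\end{proof}

\begin{theorem}\label{t:easy}
For $\cale\in\{$Dodgson, Maximin, weakYoung, Kemeny$\}$, the search problem for $\cale$-DC-PC-TP-UW is polynomial-time computable.
\end{theorem}

\begin{proof}
Only Case (c) needs attention. For Maximin, $W(C-\{q\})$ is computable in polynomial time. The same is true for weakYoung: since $p$ is unbeaten, the winners are just the candidates that are unbeaten in $C-\{q\}$.

For Kemeny, use $(C-Q,Q)$. In its final round $p$ ties everyone, so moving $p$ to the bottom of an optimal order keeps that order optimal. Thus some member of $Q$ wins.

For Dodgson, more than half of the votes have $x>q$ and exactly half have $p>x$. So some vote has $p>x>q$. In $(\{p,x,q\},V)$, one swap in that vote makes $x$ the Condorcet winner, whereas $p$ needs at least two swaps. Hence $(\{p,x,q\},C-\{p,x,q\})$ eliminates $p$.
\end{proof}

\subsection{Elections in Which Every Solution Is Informative}

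From now on, ``solution'' refers to DC-PC-TP-UW, and the system is strongYoung or Replacement.

We will use a candidate $r$ who beats everyone but $p$. To make $p$ share the final round's victory with a candidate it ties, the chair must first eliminate $r$, and only $p$ can do that. We arrange that whether $p$ does so depends on whether a hard-to-compute score $t$ is below a known score $K$.

\begin{definition}\label{d:trap}
Let $1\leq t\leq K$. A \emph{$(t,K)$-trap} is an election $(C,V)$, with distinct candidates $p,r$ and a nonempty set $Q\subseteq C-\{p,r\}$, such that the following hold for every $S$ with $p\in S\subseteq C$.
\begin{enumerate}
\item[(T1)] $p$ ties every member of $Q$ and beats all remaining candidates, and $r$ beats every other candidate except $p$.
\item[(T2)] $\score_S(p)\leq t$. If $r\in S$, then $\score_S(r)\geq K$.
\item[(T3)] If $\score_S(p)>1$, then each member of $S\cap Q$ is beaten by a member of $S\cap Q$, and each $c\in S-\{p,r\}$ has $\score_S(c)>K$.
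\item[(T4)] If, for some $q\in Q-S$, all candidates that beat $q$ are in $S$, then $\score_S(p)=t$ and $\score_S(r)=K$.
\end{enumerate}
A partition $(A,B)$ is \emph{direct} if $p,r\in A$ and some $q\in B\cap Q$ is beaten by no member of $B$.
\end{definition}

Directness can be tested in polynomial time. For every trap, $(C,V,p)$ has a solution, by Theorem~\ref{t:collapse} and Proposition~\ref{p:tie}.

\begin{lemma}\label{l:trap}
In a $(t,K)$-trap, every solution is direct if $t<K$, and no solution is direct if $t=K$.
\end{lemma}

\begin{proof}
Since $p$ ties someone, all margins are even. So by~\eqref{e:beaten}, a candidate that is beaten in $S$ has score at least 2 there. We first show the following for each $S$ containing $p$.
\begin{quote}
$(*)$ We have $p\in W(S)$. Any other winner is either a member of $Q$ that is unbeaten in $S$, or is $r$. The latter requires $t=K$.
\end{quote}
Suppose $\score_S(p)\leq1$. No other candidate has score 0, as no one beats $p$, so $p$ wins. Any other winner has score at most 1, so it is unbeaten in $S$, and by (T1) it lies in $Q$. Suppose instead that $\score_S(p)>1$. By (T2) and (T3), $p$ has score at most $t\leq K$, candidate $r$ (if present) has score at least $K$, and all others have score above $K$. This proves $(*)$.

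Let $t<K$, and let $(A,B)$ be a solution with final round $F=W(A)\cup B$. By $(*)$, $p$ reaches $F$ and is a winner there. So $F$ has a second winner $q$, which lies in $Q$ and is unbeaten in $F$. Since $r$ beats $q$, we have $r\notin F$, so $r\in A-W(A)$. It follows that $p\in A$, for otherwise $r$ would be the Condorcet winner of $(A,V)$. As $r\in A$ beats $q$, statement $(*)$ gives $q\notin W(A)$. Thus $q\in B$, and $q$ is unbeaten in $B\subseteq F$. The partition is direct.

Let $t=K$, and let $(A,B)$ be direct via $q$. Then $q\notin A$ and all candidates that beat $q$ are in $A$. By (T4), $p$ and $r$ have equal scores in $A$. Since $r$ beats all of $Q$, statement $(*)$ gives $W(A)=\{p,r\}$. So $F=B\cup\{p,r\}$. No member of $F\cap Q$ beats $q$, so $\score_F(p)\leq1$ by (T3). Every other member of $F$ is beaten by $p$ or by $r$, and has score at least 2. Thus $p$ uniquely wins the final round, and $(A,B)$ is not a solution.
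\end{proof}

Both of our traps are built on a tournament $H$. For a vertex $x$, let $\In(x)$ be the set of vertices with an arc to $x$. Let $\Out[x]=H-\In(x)$, which contains $x$ itself.

\subsection{Search Is NP-Hard for strongYoung}

\begin{theorem}\label{t:young}
The search problem for strongYoung-DC-PC-TP-UW is SAT-equivalent. It remains NP-hard if solvers need only be correct on inputs $(C,V,p)$ in which $p$ is the unique strongYoung winner of $(C,V)$.
\end{theorem}

We will encode the size of a minimum vertex cover in $p$'s score. The obstacle is that the many votes needed to set margins can themselves be deleted, and must not offer $p$ a shortcut. So we introduce candidates in pairs. A vote that puts $p$ between the two members of a pair is, on average over those two, of no use to $p$.

Let $H$ be the tournament on $\mathbb{Z}_3\times\mathbb{Z}_3$ with an arc from $(i,j)$ to $(i',j')$ when $i'=i+1$, or when $i'=i$ and $j'=j+1$. Each vertex lies in exactly five of the nine sets $\Out[x]$. Let $H_1=\mathbb{Z}_3\times\{0\}$ and $H_2=H-H_1$. We need the following fact.
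\begin{equation}\label{e:H}
\text{No set $\In(x)$ is contained in $H_1$, in $H_2$, or in any set $\Out[x']$.}
\end{equation}
Indeed, for $x=(i,j)$, the set $\In(x)$ consists of $(i,j-1)$ and the whole row $\{i-1\}\times\mathbb{Z}_3$. Every row meets both $H_1$ and $H_2$. If $\Out[x']$ contains row $i-1$, then $x'$ lies in row $i+1$, and then $\Out[x']$ misses row $i$.

\begin{construction}\label{c:young}
We are given a simple graph with vertices $1,\dots,n$ and edge set $E\neq\emptyset$, and an integer $k\geq18$.

\emph{Candidates.} The \emph{labels} are the members of $H\cup(H\times E)$. Each label $\ell$ gives two candidates $\ell^+$ and $\ell^-$, its \emph{twins}. Let $Q$ be the set of the 18 twins of labels in $H$. Let $Z_x$ be the set of twins of labels $(x,e)$ with $e\in E$, and let $Z=\bigcup_{x\in H}Z_x$. Set $C=Q\cup Z\cup\{p,r,w\}$.

In a vote, each label has one of four states, and each state has a \emph{value}.
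\begin{center}
\begin{tabular}{c|c|c|c|c}
State & $\uparrow$ & $\downarrow$ & $\oplus$ & $\ominus$\\\hline
Meaning & both twins above $p$ & both twins below $p$ & $\ell^+>p>\ell^-$ & $\ell^->p>\ell^+$\\
Value & $1$ & $-1$ & $0$ & $0$
\end{tabular}
\end{center}
A vote is \emph{neutral} if every label has value 0 in it. The votes are created in four stages, and any order left unspecified is arbitrary. In Stages 1 and 2, the candidates $p,r,w$ form a consecutive block.

\emph{Stage 1.} Create the following votes.
\begin{center}
\begin{tabular}{l|c|l|l|c}
Vote & Copies & State of $y\in H$ & State of labels in $H\times\{e\}$ & Block\\\hline
$u_x$, $x\in H$ & $2$ & $\uparrow$ if $y\in\Out[x]$, else $\downarrow$ & $\downarrow$ & $w>r>p$\\
$s_j$, $j\in\{1,2\}$ & $k-2$ & $\uparrow$ if $y\in H_j$, else $\ominus$ & $\downarrow$ & $w>r>p$\\
$v_i$, $1\leq i\leq n$ & $k+6$ & $\oplus$ & $\uparrow$ if $i\in e$, else $\oplus$ & $w>r>p$\\
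$f$ & $k$ & $\ominus$ & $\ominus$ & $w>r>p$\\
$a$ & $k$ & $\downarrow$ & $\oplus$ & $p>w>r$
\end{tabular}
\end{center}
Let $N$ be the number of these votes. The values of a label in $H$ sum to $2(5-4)+(k-2)-k=0$. The values of a label in $H\times E$ sum to $-18-2(k-2)+2(k+6)=-2$.

\emph{Stage 2.} Add $N+2$ neutral votes, one with block $r>p>w$ and the rest with block $p>r>w$. Choose their states so that, over Stages 1 and 2 together, each label is $\oplus$ as often as it is $\ominus$. This is possible for the following reason. A label's Stage 1 values have an even sum, so an even number of them are nonzero. Hence its Stage 1 excess of $\oplus$ over $\ominus$ has the parity of $N$, and it has absolute value at most $N$.

\emph{Stage 3.} For each $q\in Q$, choose a neutral vote $g_q$ that ends with $r>w>q$. Add $k+1$ copies of $g_q$ and $k+1$ copies of its reverse.

\emph{Stage 4.} Let $c\in Q\cup Z\cup\{r\}$ and $d\in Q\cup Z$ be distinct and not twins of the same label. Choose a neutral vote in which $p>r>w$, candidate $c$ is immediately above $d$, and a member of $Q$ is last. (If $c=r$, let $p>r>d>w$ be consecutive. Otherwise put $c>d$ at the top.) A \emph{$(c,d)$-pair} consists of this vote and of its reverse with $c$ and $d$ interchanged. Both votes are neutral, and the second has $r>p$. The pair raises $m(c,d)$ by 2 and affects no other two candidates' margin.

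Add exactly one $(r,q)$-pair for each $q\in Q$. Then add just enough pairs to ensure $m(c,d)\geq2k+2$ in each of these cases:
\begin{enumerate}
\item[(i)] $c=r$ and $d\in Z$;
\item[(ii)] $c$ is a twin of $y\in H$ and $d$ is a twin of $x\in H$, where $y\in\In(x)$;
\item[(iii)] $c\in Z_x$ and $d$ is a twin of $x$;
\item[(iv)] $c$ is a twin of $y\in H$ and $d\in Z_x$, where $y\neq x$.
\end{enumerate}
\end{construction}

No two of these demands concern the same two candidates, and the construction takes time polynomial in $n$ and $k$. After Stage 2, the margin of either twin of a label over $p$, and also over $r$, is the sum of that label's values. Stage 3 changes no margin. Counting blocks and including the $(r,q)$-pairs, we obtain for all $q\in Q$ and $z\in Z$ the final margins
\begin{equation}\label{e:margins}
\begin{gathered}
m(p,q)=0,\qquad m(p,z)=2,\qquad m(p,r)=2k,\qquad m(p,w)=2k+2,\\
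m(r,q)=2,\qquad m(r,w)=2,\qquad m(r,z)\geq2k+2.
\end{gathered}
\end{equation}

In the next three claims, $\tau$ is the size of a minimum vertex cover of the graph, and we assume $\tau\leq k$.

\begin{claim}\label{cl:p}
Let $p\in S\subseteq C$. Then $\score_S(p)\leq2\tau+1$. Equality holds if, for some $x\in H$, the set $S$ contains $Z_x$ and all twins of labels in $\In(x)$.
\end{claim}

\begin{proof}
Deleting a vote raises $m(p,c)$ by 1 if the vote has $c>p$, and lowers it by 1 otherwise. Fix a minimum vertex cover. Delete one copy of $s_1$, one of $s_2$, one of $v_i$ for each $i$ in the cover, and $\tau-1$ copies of $f$. These are $2\tau+1$ votes. Their effects on $m(p,c)$ are as follows, where $b\geq1$ is the number of ends of $e$ in the cover.
\begin{center}
\begin{tabular}{l|ccc|c}
$c$ & $s$-votes & $v$-votes & $f$-votes & Total\\\hline
$y^+$, $y\in H$ & $0$ & $\tau$ & $-(\tau-1)$ & $1$\\
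$y^-$, $y\in H$ & $2$ & $-\tau$ & $\tau-1$ & $1$\\
$(x,e)^+$ & $-2$ & $\tau$ & $-(\tau-1)$ & $-1$\\
$(x,e)^-$ & $-2$ & $2b-\tau$ & $\tau-1$ & $2b-3\geq-1$
\end{tabular}
\end{center}
The margins of $p$ over $r$ and $w$ rise. By~\eqref{e:margins}, $p$ now beats everyone.

For the lower bound, let $S$ and $x$ be as stated, and let $D$ be a collection of votes whose deletion makes $p$ the Condorcet winner of $(S,V)$. The sum over $D$ of a label's values is the average change in $p$'s margins over that label's two twins. By~\eqref{e:margins}, this sum is at least 1 for each $y\in\In(x)$, and at least $-1$ for each label $(x,e)$.

Only $u$-votes and $s$-votes give positive value to labels in $H$. By~\eqref{e:H}, no one vote does so for all of $\In(x)$. Hence $D$ contains at least two $u$- or $s$-votes. These give every label $(x,e)$ the value $-1$. So for each $e\in E$, some vote in $D$ gives $(x,e)$ positive value, and that vote is a $v_i$ with $i\in e$. Thus $D$ contains at least $\tau$ of the $v$-votes.

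Fix $y\in\In(x)$. Every $v$-vote has $p>y^-$, yet $m(p,y^-)$ must rise. So $D$ also contains at least $\tau+1$ votes with $y^->p$, and $\|D\|\geq2\tau+1$.
\end{proof}

\begin{claim}\label{cl:r}
Let $p,r\in S\subseteq C$. Then $\score_S(r)\geq2k+1$. Equality holds if $Q\not\subseteq S$, and the inequality is strict if $S=C$.
\end{claim}

\begin{proof}
The inequality follows from $m(p,r)=2k$. If $q\in Q-S$, delete the $k$ copies of $a$ and $k+1$ copies of $g_q$. By~\eqref{e:margins}, $r$ is left with margin 1 over $p$, margin 1 over $w$, margin 3 over each member of $Q-\{q\}$, and margin at least 1 over each member of $Z$. So equality holds.

Suppose that deleting $2k+1$ votes makes $r$ the Condorcet winner of $(C,V)$. All of them must have $p>r$. Apart from the copies of $a$, the votes with $p>r$ are the Stage 2 votes with block $p>r>w$, the votes $g_q$, and the first votes of the Stage 4 pairs. Each of those ranks $r$ above $w$ and above at least one member of $Q$.

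Since $m(r,w)=2$, at least $k$ deleted votes have $w>r$. So all $k$ copies of $a$ are deleted, and they rank $r$ above all of $Q$. There are $k+1>18$ other deleted votes, so some $q\in Q$ is below $r$ in two of them. After the deletions, the margin of $r$ over this $q$ is at most $2-(k+2)+(k-1)<0$, a contradiction.
\end{proof}

\begin{claim}\label{cl:trap}
Under strongYoung, Construction~\ref{c:young} yields a $(2\tau+1,2k+1)$-trap, and $p$ is the unique winner of $(C,V)$.
\end{claim}

\begin{proof}
Condition (T1) follows from~\eqref{e:margins}, and (T2) from Claims~\ref{cl:p} and~\ref{cl:r}. Those claims also give (T4), because by (ii) and (iii) a twin of $x\in H$ is beaten by all of $Z_x$ and by all twins of labels in $\In(x)$.

For (T3), let $\score_S(p)>1$. Then for every $x\in H$, the set $S$ contains a twin of some label in $\In(x)$. Otherwise $u_x$ would rank all of $S\cap Q$ above $p$, and by~\eqref{e:margins} deleting that one vote would make $p$ the Condorcet winner. By (ii) and (iv), such a twin beats both twins of $x$, and all of $Z_x$, by margin at least $2k+2$. Also $p$ beats $w$ by margin $2k+2$. So (T3) follows from~\eqref{e:beaten}.

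Finally, $\score_C(p)=2\tau+1$ by Claim~\ref{cl:p}, and $1<2\tau+1\leq2k+1$. By (T3) and Claim~\ref{cl:r}, every other candidate has score above $2k+1$ in $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:young}]
Whether a strongYoung score is at most a given number is an NP question. So winner sets can be computed in $\mathrm{FP}^{\np}$, and the proof of Theorem~\ref{t:collapse} gives a solver in that class.

For hardness, we use any solver to compute the vertex cover number $\tau$ of a given graph. By adding 18 disjoint edges on new vertices, we may assume $\tau\geq18$. For $k=n,n-1,\dots$, apply the solver to the instance $(C,V,p)$ of Construction~\ref{c:young}, and stop as soon as it returns a partition that is not direct. By Claim~\ref{cl:trap} and Lemma~\ref{l:trap}, this happens exactly at $k=\tau$. Every query has $k\geq\tau$, so in every query $p$ is the unique winner.
\end{proof}

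\begin{corollary}\label{c:sep}
Let $\calt$ be any of the four TE types for strongYoung. Then $\calt$ and strongYoung-DC-PC-TP-UW are the same set, that set is in $\p$, and the following are equivalent.
\begin{enumerate}
\item The two types are polynomially search-equivalent.
\item Some solver for strongYoung-DC-PC-TP-UW is computable in polynomial time with an oracle for the decision problem.
\item $\p=\np$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{t:collapse} and Proposition~\ref{p:tie}, the two types are the same set in P, and $\calt$ has a polynomial-time solver. So each of statements 1 and 2 holds exactly if strongYoung-DC-PC-TP-UW has a polynomial-time solver. By Theorem~\ref{t:young}, that is equivalent to $\p=\np$.
\end{proof}

The same elections determine how well a randomized chair can do.

\begin{corollary}\label{c:half}
A randomized polynomial-time algorithm finds a solution with probability at least $1/2$ on every member of strongYoung-DC-PC-TP-UW. Unless $\np=\mathrm{RP}$, there is no constant $c$ for which such an algorithm succeeds with probability at least $1/2+L^{-c}$ on every member, where $L$ is the input length.
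\end{corollary}

\begin{proof}
For the first statement, choose uniformly from the list in Theorem~\ref{t:collapse}. For the second, run the supposed algorithm on the instances of Construction~\ref{c:young}. By Lemma~\ref{l:trap}, its output is a direct partition with probability at least $1/2+L^{-c}$ if $k>\tau$, and at most $1/2-L^{-c}$ if $k=\tau$. A majority vote over polynomially many runs distinguishes these cases with exponentially small error. The downward search then computes $\tau$ with high probability. Hence $\np\subseteq\mathrm{BPP}$, which implies $\np=\mathrm{RP}$~\cite{ko}.
\end{proof}

\subsection{Search Is Quasi-Polynomial for Voter Replacement}

\begin{theorem}\label{t:repl}
Replacement-DC-PC-TP-UW has a solver that runs in time $L^{O(\log L)}$ on inputs of length $L$. If ETH holds, it has no solver that runs in time $L^{o(\log L)}$.
\end{theorem}

In computing $c$'s Replacement score, we may assume that each replaced vote becomes one that ranks $c$ first. This never lowers a margin of $c$. So if $c$ is unbeaten in $S$, its score is the least number of votes such that each candidate in $S$ that ties $c$ is above $c$ in one of them.

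We use the following theorem of Graham and Spencer~\cite{gs}. Let $P\equiv3\pmod4$ be a prime with $P>j^2\,2^{2j-2}$. Consider the Paley tournament on $\mathbb{Z}_P$, which has an arc from $y$ to $x$ when $y-x$ is a nonzero square. Then for any $j$ vertices, some vertex has an arc to all of them. We take $j=k+1$ and let $H$ be this tournament for the least suitable $P$. By the prime number theorem for arithmetic progressions, $P=2^{O(k)}$. Each vertex of $H$ lies in exactly $(P+1)/2$ of the sets $\Out[x]$.

\begin{construction}\label{c:repl}
We are given an integer $k\geq2$ and sets $E_1,\dots,E_n$ with nonempty union $E$. We may assume that each element lies in the same number $h$ of the sets, since adding copies of singleton sets does not change the size of a minimum cover.

\emph{Candidates.} Let $Q$ be the set of triples $(y,e,J)$, where $y\in H$, $e\in E$, and $J$ is a $k$-element subset of $\{1,\dots,3k\}$. Write $\pi(y,e,J)=y$. Set $C=Q\cup\{p,r\}$.

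\emph{A list of subsets of $Q$.} The list contains
\begin{itemize}
\item $X_x=\{(y,e,J)\mid y\in\Out[x]\}$, once for each $x\in H$,
\item $Y_i=\{(y,e,J)\mid e\in E_i\}$, once for each $1\leq i\leq n$,
\item $R_j=\{(y,e,J)\mid j\notin J\}$, $n$ times for each $1\leq j\leq3k$, and
\item the empty set, $1+2h+(k-1)n$ times.
\end{itemize}
Let $d=(P+1)/2+h+2kn$. The list has $2d$ entries, and each member of $Q$ lies in exactly $d$ of them.

\emph{Votes over $Q\cup\{p\}$.} A \emph{bundle} has two votes of the form $U>p>Q-U$ for each entry $U$ of the list. The second is obtained from the first by reversing the order inside $U$ and the order inside $Q-U$. These two votes contribute $2([q\in U]-[q'\in U])$ to $m(q,q')$, where brackets denote indicators. As each member of $Q$ lies in exactly half of the entries, all margins in a bundle are zero, including those involving $p$.

For distinct $q,q'\in Q$, take a bundle in which $q'$ is immediately above $q$ in one of the votes with $U=\emptyset$, and interchange them in that vote. This sets $m(q,q')=2$ and affects no other two candidates' margin. Include $k$ such modified bundles for each pair $(q,q')$ with $\pi(q)\in\In(\pi(q'))$. Let $N$ be the resulting number of votes. There are at least three such pairs, so $N\geq12dk$.

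\emph{Inserting $r$.} Put $r$ first in exactly $N/2-(k-1)$ votes, chosen to include all $4d$ votes of one bundle. Put $r$ immediately below $p$ in the other votes.
\end{construction}

The construction takes time $2^{O(k)}$ times a polynomial in $n$ and $\|E\|$.

\begin{claim}\label{cl:repl}
Let $\tau$ be the least number of sets $E_i$ that cover $E$. If $\tau\leq k$, then Construction~\ref{c:repl} yields a $(\tau,k)$-trap under Replacement.
\end{claim}

\begin{proof}
We have $m(p,q)=0$ for $q\in Q$, and $m(p,r)=2k-2>0$. Every vote with $p>q$ has $r>q$, and so do some votes with $q>p$. Thus $r$ beats all of $Q$, and (T1) holds.

Let $p\in S$. If $r\in S$, then $\score_S(r)=k$: by~\eqref{e:beaten} that many replacements are needed, and replacing any $k$ votes with $p>r$ suffices. As noted above, $\score_S(p)$ is the least number of list entries that cover $S\cap Q$. Using the sets $Y_i$, this is at most $\tau$. So (T2) holds.

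If $\score_S(p)>1$, then no $X_x$ contains $S\cap Q$. So for each $q'\in S\cap Q$ there is a $q\in S\cap Q$ with $\pi(q)\in\In(\pi(q'))$. Then $m(q,q')=2k$, and (T3) follows from~\eqref{e:beaten}.

For (T4), let $S$ contain all candidates that beat $q$, and let $x=\pi(q)$. Then $S$ contains every triple whose first coordinate is in $\In(x)$. Consider any choice of fewer than $\tau\leq k$ list entries. Pick a vertex $y$ with an arc to $x$ and to each $x'$ for which $X_{x'}$ was chosen. Pick an element $e$ that lies in no $E_i$ for which $Y_i$ was chosen. Pick a $k$-element set $J$ that contains each $j$ for which $R_j$ was chosen. Then $(y,e,J)$ lies in $S$ and in no chosen entry. Hence $\score_S(p)=\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:repl}]
For the upper bound, it suffices to decide whether $W(C-\{q\})=\{p\}$ in Case (c) of the proof of Theorem~\ref{t:collapse}. In that case $V$ is nonempty and $p$ is unbeaten. Each candidate that ties $p$ is above $p$ in exactly half of the votes. So for any set of such candidates, some vote ranks at least half of that set above $p$. Choosing votes greedily shows that $p$'s score is at most $b=\lfloor\log_2\|C\|\rfloor+1$. We can therefore find all winners by trying, for each candidate, all collections of at most $b$ votes. This takes time $L^{O(\log L)}$.

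For the lower bound, we use the standard device of grouping variables. Take a 3-CNF formula with no empty or repeated clauses. After adding unused variables, it has $s^2$ variables for some $s\geq2$. Split them into $s$ groups of size $s$. Let $E$ consist of the groups and the clauses. For each group and each assignment to its variables, form the set consisting of that group and the clauses that the assignment satisfies.

Every cover of $E$ needs a set for each group. So the minimum cover size $\tau$ is at least $s$, with equality exactly if the formula is satisfiable. Also $\tau\leq2s$, since the all-true and all-false assignments to all groups together cover $E$.

For $k=2s,2s-1,\dots$, apply a solver to the instance of Construction~\ref{c:repl}, and stop at the first answer that is not direct. By Claim~\ref{cl:repl} and Lemma~\ref{l:trap}, this happens at $k=\tau$. Each instance has length $2^{O(s)}$ and is built in time $2^{O(s)}$. So a solver with running time $L^{o(\log L)}$ would decide satisfiability in time $2^{o(s^2)}$, contradicting ETH.
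\end{proof}

Under ETH, this search problem is thus not polynomial-time computable, and the type is not polynomially search-equivalent to the TE types with which it collapses. Under ETH the problem is not NP-hard either, since that would put SAT in quasi-polynomial time. Table~\ref{tab} collects our results.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
System & Search: TE types & Search: DC-PC-TP-UW & References\\\hline
Dodgson, Maximin & polynomial & polynomial & Thms.~\ref{t:collapse} and~\ref{t:easy}\\
weakYoung, Kemeny & polynomial & polynomial & Thms.~\ref{t:collapse} and~\ref{t:easy}\\
Replacement & polynomial & $L^{O(\log L)}$, tight under ETH & Thms.~\ref{t:collapse} and~\ref{t:repl}\\
strongYoung & polynomial & SAT-equivalent & Thms.~\ref{t:collapse} and~\ref{t:young}
\end{tabular}
\caption{Search complexities. As decision problems, all of these types, for all of these systems, are the same set in P.}\label{tab}
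\end{table}

\section{Conclusion}

Unless $\p=\np$, collapsing control types can have different search complexities for a natural election system, and a standard control problem for that system can be easy to decide and hard to solve. Both happen for strongYoung. Under ETH, both also happen for the voter replacement rule, whose search problem lies strictly between polynomial time and NP-hardness. Dodgson and Kemeny elections show that a hard winner problem is not by itself enough to cause such a gap.

The main remaining question is whether a natural system with a polynomial-time winner problem separates search from decision for some standard control type. By Theorem~\ref{t:collapse}, it would have to use a type other than our five, or fail to be Condorcet-consistent or tie-preserving. We also leave open the complexity of DC-RPC-TP-UW for our two hard systems, and whether a natural system has a similar gap for a constructive type.

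\begin{thebibliography}{FHHR09}

\bibitem[BD76]{bd} A.~Borodin and A.~Demers. Some comments on functional self-reducibility and the NP hierarchy. Technical Report TR 76-284, Cornell University, 1976.

\bibitem[BTT92]{btt} J.~Bartholdi, III, C.~Tovey, and M.~Trick. How hard is it to control an election? \emph{Mathematical and Computer Modelling}, 16(8/9):27--40, 1992.

\bibitem[CCF$^+$26]{axiom} M.~Chavrimootoo, I.~Clingerman, E.~Ferland, E.~Gibson, L.~Hemaspaandra, Q.~Luu, D.~Narv\'aez, and Y.~Wang. Axiomatic tools for separating electoral control types, with applications to concrete systems. arXiv:2606.12039, 2026.

\bibitem[CCH$^+$24]{sct} B.~Carleton, M.~Chavrimootoo, L.~Hemaspaandra, D.~Narv\'aez, C.~Taliancich, and H.~Welles. Separating and collapsing electoral control types. \emph{Journal of Artificial Intelligence Research}, 81, 2024. arXiv:2207.00710.

\bibitem[CCH$^+$25]{svs} B.~Carleton, M.~Chavrimootoo, L.~Hemaspaandra, D.~Narv\'aez, C.~Taliancich, and H.~Welles. Search versus search for collapsing electoral control types. arXiv:2207.03049, 2022. Revised November 2025.

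\bibitem[EFS12]{efs} E.~Elkind, P.~Faliszewski, and A.~Slinko. Rationalizations of Condorcet-consistent rules via distances of Hamming type. \emph{Social Choice and Welfare}, 39(4):891--905, 2012. arXiv:1009.0300.

\bibitem[FH18]{fh} Z.~Fitzsimmons and E.~Hemaspaandra. Election score can be harder than winner. arXiv:1806.08763, 2018.

\bibitem[FHHN19]{fhhn} Z.~Fitzsimmons, E.~Hemaspaandra, A.~Hoover, and D.~Narv\'aez. Very hard electoral control problems. In \emph{Proceedings of the 33rd AAAI Conference on Artificial Intelligence}, 2019. arXiv:1811.05438.

\bibitem[FHHR09]{fhhr} P.~Faliszewski, E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe. Llull and Copeland voting computationally resist bribery and constructive control. \emph{Journal of Artificial Intelligence Research}, 35:275--341, 2009.

\bibitem[GS71]{gs} R.~Graham and J.~Spencer. A constructive solution to a tournament problem. \emph{Canadian Mathematical Bulletin}, 14(1):45--48, 1971.

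\bibitem[HHM20]{hhm} E.~Hemaspaandra, L.~Hemaspaandra, and C.~Menton. Search versus decision for election manipulation problems. \emph{ACM Transactions on Computation Theory}, 12(1), 2020. arXiv:1202.6641.

\bibitem[HHR97]{hhr97} E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe. Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. \emph{Journal of the ACM}, 44(6):806--825, 1997.

\bibitem[HHR07]{hhr} E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe. Anyone but him: The complexity of precluding an alternative. \emph{Artificial Intelligence}, 171(5--6):255--285, 2007.

\bibitem[IP01]{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem[Ko82]{ko} K.~Ko. Some observations on the probabilistic algorithms and NP-hard problems. \emph{Information Processing Letters}, 14(1):39--43, 1982.

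\bibitem[McG53]{mcg} D.~McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21(4):608--610, 1953.

\bibitem[MS12]{ms} C.~Menton and P.~Singh. Manipulation and control complexity of Schulze voting. arXiv:1206.2111, 2012.

\bibitem[MV88]{mv} N.~Megiddo and U.~Vishkin. On finding a minimum dominating set in a tournament. \emph{Theoretical Computer Science}, 61:307--316, 1988.

\bibitem[RSV03]{rsv} J.~Rothe, H.~Spakowski, and J.~Vogel. Exact complexity of the winner problem for Young elections. \emph{Theory of Computing Systems}, 36(4):375--386, 2003.

\bibitem[You77]{young} H.~P. Young. Extending Condorcet's rule. \emph{Journal of Economic Theory}, 16(2):335--353, 1977.

\end{thebibliography}
\end{document}
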